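\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{definition}[thm]{Definition}
\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\w{\mathbf{w}}
\def\Se{\mathcal{S}}
\def\Xh{\widehat{X}}
\def\Gh{\widehat{G}}
\def\at{\widetilde{\alpha}}
\def\zt{\widetilde{z}}

\title{A Short Proof of the Recovery Guarantee for\\ Dual-sparse Regularized Randomized Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Yang, Zhang, Jin and Zhu (2015): a sparse dual solution of a classification problem can be recovered from reduced features if an $\ell_1$ penalty is added to the reduced dual. The existing proof compares objective values and relies on the strong convexity of the conjugate loss. We instead read each dual variable as a slope of the loss. One identity then gives the whole theorem, using only that the slope is nondecreasing and, for a smooth loss, Lipschitz. Under the same hypotheses, the constants in the $\ell_2$ and $\ell_1$ bounds drop from $3$ and $12$ to $3/2$ and $2$, and we show that both are optimal. The same identity also covers non-smooth losses and nearly sparse solutions.
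\end{abstract}

\section{Introduction}
When a classification problem has many examples and many features, it is common to compress the features by a random map before training. Early analyses asked whether the margin survives the compression \citep{paul}, and whether the original classifier can be rebuilt from the reduced dual solution \citep{drp}. Those two guarantees are designed for data of low rank. \citet{dsrr} replaced low rank by sparsity of the dual solution. Their method, dual-sparse regularized randomized reduction (\textbf{DSRR}), penalizes the $\ell_1$ norm in the reduced dual. The idea has since been carried to sparse least squares \citep{slsr}, convex-concave problems \citep{cc} and similarity learning \citep{yao}.

Although the proof of the DSRR guarantee is not long, it has several stages, in the pattern of the Lasso analysis \citep{brt,nrwy}. It invokes the theorem that a smooth function has a strongly convex conjugate. It uses this to bound a difference of objective values by a quadratic from below. It combines that bound with the optimality condition of the original problem and a specially chosen subgradient of the $\ell_1$ norm. Finally, it solves for the error on the support and substitutes back. The later version in \citet[Lemma~1]{cc} has the same stages and the same constants.

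\textbf{Contributions.} We prove the full theorem by subtracting two optimality conditions, both written in terms of the loss rather than its conjugate. The complete proof is Section~\ref{sec:proof}. It gives better constants, which Section~\ref{sec:tight} shows to be optimal.

\textbf{Novelties.} Compared with the two proofs above, (i) the duality between smoothness and strong convexity is not needed, because the definition of smoothness applies directly; (ii) no objective value is computed or expanded; (iii) no subgradient has to be chosen; and (iv) the three $\ell_1$ error bounds become a single bound, obtained without back-substitution. In exchange, we use the optimality condition at both solutions instead of one.

The individual tools are not new. Appendix~B of \citet{dsrr} already adds two optimality conditions to treat non-smooth losses. It discards the loss term, however, and takes its cone inequality from the proof of the main theorem. Our observation is that this step, with the loss term kept and read as a change of slope, makes that proof unnecessary. Starting from the optimality condition of a penalized estimator and using monotonicity is the method of \citet{klt}, who treat a quadratic objective and select a second subgradient at the comparison point. Writing dual solutions as gradients of the loss is standard in dual recovery \citep{drp,lp}. Our last step, completing a square to isolate the $\ell_1$ error, is a Lasso device \citep[Section~6.2]{bvdg}.

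\section{Preliminaries}
Let $X=(\x_1,\ldots,\x_n)\in\R^{d\times n}$ hold the examples, with labels $y_i\in\{1,-1\}$. Fix a convex loss $\ell:\R\to\R$ and $\lambda>0$, and put $\ell_i(z)=\ell(y_iz)$. The classifier is
\[
\w_*=\arg\min_{\w\in\R^d}\ \frac1n\sum_{i=1}^n\ell_i(\w^\top\x_i)+\frac\lambda2\|\w\|_2^2 .
\]
It equals $-\frac1{\lambda n}X\alpha_*$, where $\alpha_*$ solves the dual problem. After multiplying by $-n$, the dual reads
\begin{equation}\label{eq:dual}
\min_{\alpha\in\R^n}\ \sum_{i=1}^n\ell_i^*(\alpha_i)+\frac12\alpha^\top G\alpha,
\qquad G=\frac{X^\top X}{\lambda n},
\end{equation}
with $\ell_i^*$ the convex conjugate of $\ell_i$. A reduction replaces $X$ by some $\Xh\in\R^{m\times n}$, and hence $G$ by $\Gh=\Xh^\top\Xh/(\lambda n)$. We allow $\Xh$ to be any matrix.

For $L>0$, the loss is \emph{$L$-smooth} if $\ell'$ is $L$-Lipschitz. Each $\ell_i'$ is then $L$-Lipschitz too. We write $v_\Se$ or $[v]_\Se$ for the restriction of a vector to an index set $\Se$. Recall that $g\in\partial\|\alpha\|_1$ means $|g_i|\le1$ and $g_i\alpha_i=|\alpha_i|$ for all $i$.

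We quote two textbook rules \citep[Theorems~23.8 and~23.5]{rock}, only in order to write down optimality conditions.
\begin{itemize}
\item[(R1)] If $f$ is proper convex and $q$ is finite convex on $\R^n$, then $\alpha$ minimizes $f+q$ if and only if $0\in\partial f(\alpha)+\partial q(\alpha)$.
\item[(R2)] If $f$ is closed proper convex, then $z\in\partial f^*(a)$ if and only if $a\in\partial f(z)$.
\end{itemize}

\section{DSRR and its Recovery Guarantee}
Given $\tau>0$, DSRR solves
\begin{equation}\label{eq:dsrr}
\min_{\alpha\in\R^n}\ \sum_{i=1}^n\ell_i^*(\alpha_i)+\frac12\alpha^\top\Gh\alpha+\tau\|\alpha\|_1 .
\end{equation}
The penalty has to dominate the perturbation
\[
\Delta=(\Gh-G)\alpha_*=\frac1{\lambda n}(\Xh^\top\Xh-X^\top X)\alpha_* .
\]
We begin with the main theorem.

\begin{thm}\label{thm:main}
Let $\alpha_*$ solve~\eqref{eq:dual} and have support $\Se$ with $|\Se|\le s$. Let $\at_*$ solve~\eqref{eq:dsrr} with $\tau\ge2\|\Delta\|_\infty$. Then
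\begin{equation}\label{eq:cone}
\|[\at_*]_{\Se^c}\|_1\le3\|[\at_*]_\Se-[\alpha_*]_\Se\|_1 .
\end{equation}
If in addition $\ell$ is $L$-smooth, then
\begin{equation}\label{eq:bounds}
\|\at_*-\alpha_*\|_2\le\tfrac32\tau L\sqrt s,
\qquad
\|\at_*-\alpha_*\|_1\le2\tau Ls .
\end{equation}
\end{thm}

\noindent\textbf{Remark 1:} The proof is in Section~\ref{sec:proof}. Under the same hypotheses, Theorem~1 of \citet{dsrr} asserts~\eqref{eq:cone} and the four bounds
\begin{align*}
\|\at_*-\alpha_*\|_2&\le3\tau L\sqrt s, & \|\at_*-\alpha_*\|_1&\le12\tau Ls,\\
\|[\at_*]_\Se-[\alpha_*]_\Se\|_1&\le3\tau Ls, & \|[\at_*]_{\Se^c}\|_1&\le9\tau Ls .
\end{align*}
All four follow from~\eqref{eq:bounds}, since the two quantities in the second row add up to $\|\at_*-\alpha_*\|_1$.

\medskip
\noindent\textbf{Remark 2:} Like the original, the theorem is deterministic. Randomness matters only for the size of $\|\Delta\|_\infty$. The condition on $\tau$ is unchanged, so any estimate of that quantity, such as those in \citet[Section~4.1]{dsrr}, can be used as before.

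\medskip
The remaining results are by-products of the proof. For a non-smooth loss, restricted eigenvalues take the place of $L$.

\begin{definition}
For $k\ge1$, let $\mathcal U_k=\{v\in\R^n:\|v\|_2=1,\ \|v\|_1\le\sqrt k\}$. Let $\rho_k^-$ and $\rho_k^+$ be the minimum and maximum of $\|Xv\|_2^2/n$ on $\mathcal U_k$. Let $\sigma_k$ be the maximum of $\bigl|\|Xv\|_2^2-\|\Xh v\|_2^2\bigr|/n$ on $\mathcal U_k$.
\end{definition}

\begin{thm}\label{thm:nonsmooth}
Let $\alpha_*$, $\at_*$ and $\tau$ be as in Theorem~\ref{thm:main}, with $s\ge1$ and any convex loss. If $\sigma_{16s}<\rho^-_{16s}$, then~\eqref{eq:bounds} holds with $L$ replaced by $\lambda/(\rho^-_{16s}-\sigma_{16s})$.
\end{thm}

\noindent\textbf{Remark 3:} See Appendix~\ref{app:nonsmooth} for the proof. This is Theorem~3 of \citet{dsrr} with the $\ell_1$ constant lowered from $6$ to $2$. Their definition is printed with $\|v\|_2\le1$, which admits $v=0$ and forces $\rho_k^-=0$. We therefore use unit vectors.

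\medskip
Next, the target need only be a sparse vector that is close to optimal.

\begin{thm}\label{thm:near}
Let $\bar\alpha$ have support $\Se$ with $|\Se|\le s$. Suppose that $\|z+G\bar\alpha\|_\infty\le\xi$ for some $z$ with $z_i\in\partial\ell_i^*(\bar\alpha_i)$ for all $i$. If $\at_*$ solves~\eqref{eq:dsrr} with $\tau\ge2\|(\Gh-G)\bar\alpha\|_\infty+2\xi$, then the conclusions of Theorem~\ref{thm:main} hold with $\bar\alpha$ in place of $\alpha_*$.
\end{thm}

\noindent\textbf{Remark 4:} See Appendix~\ref{app:near} for the proof. Taking $\bar\alpha$ to be $\alpha_*$ truncated to its $s$ entries of largest magnitude gives the nearly sparse case of \citet[Theorem~4]{dsrr}. Their condition on $\tau$ is printed with $(\Gh-G)\alpha_*$, whereas their proof needs $(\Gh-G)\bar\alpha$. We claim only the latter version.

\medskip
Finally, the dual bound transfers to the classifier.

\begin{thm}\label{thm:primal}
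In the smooth case of Theorem~\ref{thm:main} with $s\ge1$, the vector $\widetilde\w_*=-\frac1{\lambda n}X\at_*$ satisfies
\[
\|\widetilde\w_*-\w_*\|_2
\le\frac{\sqrt{\rho^+_{16s}}}{\lambda\sqrt n}\cdot\frac32\tau L\sqrt s
\le\frac{\|X\|_2}{\lambda n}\cdot\frac32\tau L\sqrt s,
\]
where $\|X\|_2$ is the spectral norm.
\end{thm}

\noindent\textbf{Remark 5:} See Appendix~\ref{app:primal} for the proof. Both bounds are half of those in \citet[Theorem~5]{dsrr}.

\section{Analysis}
We first prove Theorem~\ref{thm:main}, and then show that its two error bounds are tight.

\subsection{Bounding the recovery error}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (R1) and (R2), optimality of $\alpha_*$ and $\at_*$ means that, for some $g\in\partial\|\at_*\|_1$ and all $i$,
\begin{equation}\label{eq:kkt}
\begin{aligned}
{}[\alpha_*]_i&\in\partial\ell_i(z_i), &\quad\text{where } z&=-G\alpha_*,\\
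{}[\at_*]_i&\in\partial\ell_i(\zt_i), &\quad\text{where } \zt&=-\Gh\at_*-\tau g .
\end{aligned}
\end{equation}
Let $h=\at_*-\alpha_*$, so that $h_i$ is the change in the slope of $\ell_i$ from $z_i$ to $\zt_i$. Subtracting gives $(\zt-z)+\Gh h=-(\Delta+\tau g)$. Take the inner product with $h$:
\begin{equation}\label{eq:key}
\sum_ih_i(\zt_i-z_i)+h^\top\Gh h
=-\sum_ih_i(\Delta_i+\tau g_i)
\le\frac{3\tau}2\|h_\Se\|_1-\frac\tau2\|h_{\Se^c}\|_1 .
\end{equation}
The inequality holds term by term: $|\Delta_i|\le\tau/2$ and $|g_i|\le1$ always, and off $\Se$ we have $h_i=[\at_*]_i$, so $g_ih_i=|h_i|$.

Every term on the left of~\eqref{eq:key} is nonnegative, because slopes of a convex function are nondecreasing and $\Gh$ is a Gram matrix. This proves~\eqref{eq:cone}.

If $\ell$ is $L$-smooth, then $|h_i|\le L|\zt_i-z_i|$ by definition. Hence $h_i^2\le Lh_i(\zt_i-z_i)$, and~\eqref{eq:key} gives
\begin{equation}\label{eq:quad}
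\|h\|_2^2\le\tfrac32\tau L\|h_\Se\|_1-\tfrac12\tau L\|h_{\Se^c}\|_1 .
\end{equation}
The right side is at most $\frac32\tau L\sqrt s\,\|h\|_2$, which is the $\ell_2$ bound. Rearranging~\eqref{eq:quad} and using $2ab-b^2\le a^2$ gives the $\ell_1$ bound:
\[
\tfrac12\tau L\|h\|_1\le\sum_{i\in\Se}\bigl(2\tau L|h_i|-h_i^2\bigr)\le s(\tau L)^2 .\qedhere
\]
\end{proof}

\noindent\textbf{Remark 6:} The inequality $h_i^2\le Lh_i(\zt_i-z_i)$ is the one-dimensional case of co-coercivity. It does the job that strong convexity of $\ell_i^*$ does in the earlier proofs. On the real line it requires no theorem, being the Lipschitz condition multiplied by $|h_i|$.

\subsection{Tightness of the constants}\label{sec:tight}
\begin{thm}
Neither constant in~\eqref{eq:bounds} can be lowered, even for the squared hinge loss and a linear reduction.
\end{thm}
\begin{proof}
Let $\ell(z)=\max(0,1-z)^2$, so that $\ell'(z)=-2\max(0,1-z)$ and $L=2$. Take all $y_i=1$, $\lambda=1/n$ and $0<\tau<1$. Both examples have $s=1$, so the bounds in~\eqref{eq:bounds} are $3\tau$ and $4\tau$. We check optimality by~\eqref{eq:kkt}, which is also sufficient, with every $g_i=-1$.

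\emph{The $\ell_2$ bound.} Let $n=d=m=1$, $X=\sqrt\tau/2$ and $\Xh=\sqrt2\,X$. Then $G=\tau/4$, $\Gh=\tau/2$, and
\[
\alpha_*=-\frac2{1+\tau/2},\qquad \at_*=-\frac{2(1-\tau)}{1+\tau}.
\]
We have $|\Delta|=\tau|\alpha_*|/4\le\tau/2$, and $|\at_*-\alpha_*|=3\tau+O(\tau^2)$ as $\tau\to0$.

\emph{The $\ell_1$ bound.} We let the reduction merge one support vector with many non-support vectors. Choose $a,b>0$ with $a^2=(1-\tau)/(2\tau)$ and $b^2=(2-\tau)/(4\tau)$. Put
\[
\x_1=(a,0)^\top,\qquad \x_2=\cdots=\x_n=\bigl(a/(1-\tau),\,1\bigr)^\top .
\]
Since $\x_1$ and $\x_2$ are linearly independent, some linear map $\R^2\to\R$ sends both to $b$. With this reduction $\Gh=b^2\mathbf 1\mathbf 1^\top$, where $\mathbf 1$ is the all-ones vector.

The vector $\alpha_*=(-2\tau,0,\ldots,0)^\top$ gives $z=(1-\tau,1,\ldots,1)^\top$ and satisfies~\eqref{eq:kkt}. Also $\Delta=z-(1-\tau/2)\mathbf 1$, so $\|\Delta\|_\infty=\tau/2$. The vector
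\[
\at_*=-\frac tn\mathbf 1,\qquad t=\frac{1-\tau}{b^2+1/(2n)},
\]
gives $\zt=(b^2t+\tau)\mathbf 1$. It satisfies~\eqref{eq:kkt} because $t/n=2(1-b^2t-\tau)>0$. As $n\to\infty$,
\[
\|\at_*-\alpha_*\|_1=\Bigl|2\tau-\frac tn\Bigr|+\frac{n-1}n\,t
\ \longrightarrow\ 2\tau+\frac{4\tau(1-\tau)}{2-\tau}.
\]
This limit is $4\tau+O(\tau^2)$ as $\tau\to0$.
\end{proof}

\noindent\textbf{Remark 7:} These are worst cases under the hypotheses of Theorem~\ref{thm:main}. They do not describe the typical error of a particular random reduction.

\section{Conclusions}
We have derived the recovery guarantee of DSRR from one identity, obtained by subtracting the optimality conditions of the original and the reduced problem. Monotonicity of the slope of the loss gives concentration on the support, and its Lipschitz property gives the $\ell_2$ and $\ell_1$ error bounds with optimal constants.

\appendix
\section{Proof of Theorem~\ref{thm:nonsmooth}}\label{app:nonsmooth}
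We may assume $h=\at_*-\alpha_*\ne0$. By~\eqref{eq:cone},
\[
\|h\|_1\le4\|h_\Se\|_1\le4\sqrt s\,\|h\|_2,
\]
so $h/\|h\|_2\in\mathcal U_{16s}$. Therefore
\[
h^\top\Gh h=\frac{\|\Xh h\|_2^2}{\lambda n}\ge\frac{\rho^-_{16s}-\sigma_{16s}}\lambda\,\|h\|_2^2 .
\]
Keep this term on the left of~\eqref{eq:key} and drop the nonnegative sum. This yields~\eqref{eq:quad} with $L=\lambda/(\rho^-_{16s}-\sigma_{16s})$, and~\eqref{eq:bounds} was deduced from~\eqref{eq:quad} alone. \qed

\section{Proof of Theorem~\ref{thm:near}}\label{app:near}
By (R2), $\bar\alpha_i\in\partial\ell_i(z_i)$. Take $\zt$ and $g$ from~\eqref{eq:kkt}, and put $h=\at_*-\bar\alpha$. Then
\[
(\zt-z)+\Gh h=-(\bar\Delta+\tau g),
\qquad
\bar\Delta=(z+G\bar\alpha)+(\Gh-G)\bar\alpha .
\]
The hypotheses give $\|\bar\Delta\|_\infty\le\tau/2$. The proof in Section~\ref{sec:proof} now applies from~\eqref{eq:key} onward, with $\bar\alpha$ and $\bar\Delta$ in place of $\alpha_*$ and $\Delta$. \qed

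\section{Proof of Theorem~\ref{thm:primal}}\label{app:primal}
With $h=\at_*-\alpha_*$, we have $\widetilde\w_*-\w_*=-Xh/(\lambda n)$. As in Appendix~\ref{app:nonsmooth}, \eqref{eq:cone} shows that either $h=0$ or $h/\|h\|_2\in\mathcal U_{16s}$. Hence
\[
\|Xh\|_2\le\sqrt{n\rho^+_{16s}}\,\|h\|_2\le\|X\|_2\|h\|_2 ,
\]
and the $\ell_2$ bound in~\eqref{eq:bounds} finishes the proof. \qed

\end{document}
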